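# Which Flows Can Have Low Latency Under Throughput-Optimal Scheduling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Promponas et al. observed in simulations that adding tokens to their rate-learning scheduler lowers the latency of one flow while the network stays stable. We ask which flows can be favored at the same time, and what the other flows must pay. For a fixed single-hop network with independent Bernoulli arrivals, whose rates are bounded away from 0 and 1, we describe all achievable vectors of per-flow mean backlogs by finitely many explicit inequalities. The description is exact up to one packet and a constant factor. The factor depends on the network and the bound on the rates, but not on the load, even when bottlenecks approach saturation at different speeds. A token policy that learns the rates attains every achievable vector up to such a factor. In a cross-bar switch with a fixed connected traffic pattern and load $1-\epsilon$ on every port, the flows of some spanning tree must have backlog $\Omega(1/\epsilon)$, and those of some perfect matching $\Omega(\log(1/\epsilon))$. These orders are attainable for any tree and matching, with all other backlogs bounded.

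## I. Introduction

A network near capacity has to hold many packets, but the scheduler has some freedom over where to hold them. This freedom motivates the "schedule as you learn" (SYL) approach of Promponas, Valls, Nikolakakis, Kalogerias and Tassiulas [1]. SYL learns a service rate and decomposes it into schedules. A heuristic variant then uses tokens to reorder the schedules in favor of a latency-sensitive flow. The variant is evaluated in [1] by simulation, for one flow at one load.

The $3\times3$ cross-bar simulated there shows how delicate this freedom is. Its arrival rates are $(1-\epsilon)\nu$, where

$$\nu=\frac19\begin{bmatrix}6&3&0\\1&0&8\\2&6&1\end{bmatrix}.\tag{1}$$

Suppose we favor flow 1-2 together with a second flow, and require the whole switch to be stable. Our results give the smallest possible mean backlog of the pair as $\epsilon\to0$:

| Favored flows | Optimal order |
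|---|---|
| 1-2 and 2-1 | bounded |
| 1-2 and 2-3 | $\log(1/\epsilon)$ |
| 1-2 and 1-1 | $1/\epsilon$ |

The last row is expected, since the two flows fill an input port. In each of the first two rows the flows share no port, yet the answers differ.

In this paper, we determine all such trade-offs for single-hop networks with independent Bernoulli arrivals at rates in $[\beta,1-\beta]$. Constant factors may depend on the network and on $\beta$. The contributions are:

- **The achievable backlog region** (Theorem 1). Two families of inequalities are necessary and sufficient, up to one packet and a constant factor, uniformly over the arrival rates.
- **A token policy that learns the rates** (Theorem 2). It is non-randomized and throughput optimal. It meets given backlog targets within a constant factor whenever some stabilizing policy meets them.
- **A trichotomy** (Corollary 1). When a fixed traffic pattern is scaled to capacity, every set of flows has one of the three orders in the table, and a combinatorial test decides which.

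Sec. II reviews earlier work, Sec. III gives the preliminaries, and Sec. IV formulates the problem. Sec. V contains the results and their limitations, Sec. VI applies them to cross-bars, and Sec. VII concludes. Proofs are in the Appendix.

## II. Background and Related Work

Max-weight is throughput optimal [2], and its heavy-traffic behavior with one bottleneck is well understood [3]. With several bottlenecks, drift methods evaluate certain linear combinations of its backlogs [4]–[6]. The universal lower bound on the weighted backlog in [5] is proportional to the smallest weight, so it says nothing about a proper subset of the flows. Other work studies how the total backlog scales with the network size [7], [8], or minimizes the overall response time with one bottleneck [9]. The achievable region approach gives exact answers for a single server [10] and outer bounds for networks [11].

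Three lines of work are closest to ours. Gurvich and Van Mieghem [12] show that priorities can cost capacity when tasks need several resources at once. The workload formulation of Harrison and Van Mieghem [13] identifies which backlog can be moved freely in a Brownian model, and it predicts the $1/\epsilon$ part of Corollary 1. Bell and Williams [14] and Meyn [15], [16] use logarithmic safety stocks, static or dynamic, to keep bottlenecks busy. To our knowledge, no earlier result gives matching upper and lower bounds for the whole backlog vector of a general single-hop network, uniformly over the slacks of its bottlenecks.

We borrow several ideas. Tokens attached to schedules come from [1], dynamic safety stocks from [16], and the tracking of a fractional rate by schedules appears in [7]. Our lower bounds are related to the drift arguments behind energy–delay trade-offs [17], [18]. Proposition 1 is an exponential drift bound in the style of Hajek [19].

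## III. Preliminaries

### A. Notation

We write $\preceq$ for the component-wise order, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the maximum norm and its operator norm. The maps $[x]^+=\max\{x,0\}$ and $\operatorname{clip}_d(x)=\max\{-d,\min\{x,d\}\}$ act component-wise. Also, $\log^+x=[\log x]^+$, $\Delta x_k=x_{k+1}-x_k$, and $\|X\|_{L^2}=\mathbf E[\|X\|^2]^{1/2}$. A maximum over the empty set is $0$.

### B. Strong stability of a queuing system

For a backlog process $Q_k\in\mathbf R^n_+$, the mean backlog of flow $i$ is

$$\bar Q_i=\limsup_{k\to\infty}\frac1k\sum_{\tau=1}^k\mathbf E[Q_{\tau,i}].$$

A policy is *stabilizing* if every $\bar Q_i$ is finite. In steady state, Little's law turns a mean backlog into a mean delay, so we state all results for backlogs.

### C. Tracking noise at a limited speed

**Proposition 1.** *Let $0<d\le\min\{1,d'\}$, and let $\xi_k\in[-1,1]$ be i.i.d. with $|\mathbf E[\xi_k]|\le d/2$. Let $R_1=0$ and $R_{k+1}=R_k+\xi_k-\operatorname{clip}_{d'}(R_k)$. For all integers $k\ge1$, $H\ge0$ and all $x\ge0$,*

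$$\operatorname{Prob}\Big(\max_{k\le\tau\le k+H}|R_\tau|\ge x\Big)\le2(9+Hd^2)e^{-dx/2}.$$

## IV. Problem Formulation

There are $n$ flows, whose queues start empty and evolve as

$$Q_{k+1}=[Q_k+A_k-S_k]^+,\qquad S_k\in\mathcal S.$$

The schedule set $\mathcal S\subseteq\{0,1\}^n$ contains the unit vectors and is closed under removing flows from a schedule. The capacity region can therefore be written as

$$\Lambda=\operatorname{conv}(\mathcal S)=\{\mu\succeq0:\langle a_j,\mu\rangle\le1,\ j=1,\dots,m\},\qquad a_j\succeq0.$$

We fix one such description as part of the network. For a cross-bar, we use one constraint per port. A schedule $s$ *saturates* a set $J$ of constraints if $\langle a_j,s\rangle=1$ for all $j\in J$.

**Assumption 1.** *The arrivals are Bernoulli, independent across flows and slots, with $\mathbf E[A_k]=\lambda$. The vector $\lambda$ lies in $[\beta,1-\beta]^n$, where $\beta>0$, and in the interior of $\Lambda$.*

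Flows of rate zero, such as those in (1), are deleted from the network. The *slack* of constraint $j$ is $\epsilon_j=1-\langle a_j,\lambda\rangle$, and $\epsilon_{\min}=\min_j\epsilon_j$. Given a threshold $\epsilon_0\in(0,1]$, we call $j$ a *bottleneck* if $\epsilon_j\le\epsilon_0$. The letters $c$ and $C$ denote positive constants that depend only on the network, $\beta$ and $\epsilon_0$.

### A. $\lambda$ is known

A policy may select $S_k$ using $\lambda$, the arrivals $A_1,\dots,A_k$, and independent randomness. We want to know which vectors $\bar Q$ such policies can produce.

### B. $\lambda$ is not known

The policy is given only the network and a target $q\in[1,\infty]^n$. It should be stabilizing for every $\lambda$, and it should meet the target within a constant factor whenever the target is achievable. To favor a set $P$ of flows, for example, we take $q_i=1$ on $P$ and $q_i=\infty$ elsewhere.

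## V. Main Results

### A. The region

Let $q\succeq\mathbf 1$ be finite. For $y\in\mathbf R^m$ supported on the bottlenecks, with $w=\sum_jy_ja_j\neq0$, put

$$\delta=\max_{y_j\ne0}\epsilon_j,\qquad\delta^-=\max_{y_j<0}\epsilon_j,\qquad q^*=\max_{w_i\ne0}q_i,\qquad q^+=\max_{w_i>0}q_i.$$

Define $\mathcal R(\lambda)$ as the set of $q\succeq\mathbf 1$ that satisfy the following two conditions.

**(A)** For every such $y$,

$$q^*\ \ge\ \frac1\delta\left(1+\log^+\frac1{\max\{\delta^-/\delta,\ \delta q^+\}}\right).$$

**(B)** For every nonempty set $P$ of flows and set $J$ of bottlenecks such that each schedule saturating $J$ serves a flow in $P$,

$$\max_{i\in P}q_i\ \ge\ \min_{j\in J}\log(1/\epsilon_j).$$

The denominator in (A) is positive, because $\delta^-=0$ implies $w\succeq0$. Condition (A) depends only on the signs of the entries of $y$ and $w$, so there are finitely many inequalities.

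The intuition for (A) is that $\langle w,Q_k\rangle$ can be steered only at average speed $O(\delta)$, so it fluctuates by about $1/\delta$. The logarithm is the margin needed when upward fluctuations can be neither stored nor cancelled by idling. Condition (B) says that $P$ needs enough packets to keep $J$ busy through a pause in its arrivals.

**Lemma 1.** *The set $\mathcal R(\lambda)$ is upward closed and contains $\mathbf 1/\epsilon_{\min}$. If it contains $q$, it contains the component-wise minimum $\min\{q,\mathbf 1/\epsilon_{\min}\}$.*

**Lemma 2.** *There is $\epsilon_*\in(0,1]$, depending only on the network and $\beta$, with the following property. Let $\epsilon_0\le\epsilon_*$ and let Assumption 1 hold. Then every stabilizing policy satisfies $C(\bar Q+\mathbf 1)\in\mathcal R(\lambda)$. The same holds with $\mathcal R(\hat\lambda)$ for any interior point $\hat\lambda$ whose slacks satisfy $\hat\epsilon_j\ge\epsilon_j/2$ for all $j$.*

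We now show that there are no other obstructions. Fix $q\in\mathcal R(\lambda)$ and number the flows so that $q_1\le\dots\le q_n$. As in SYL, we first construct a rate and then select schedules.

### B. Constructing the rate

Let $t_1<\dots<t_L$ be the distinct values of $1/\epsilon_j$ over the bottlenecks, with $L=0$ if there are none, and let $t_0=1/\epsilon_0$. The next lemma turns (A) into control directions. The matrix $M_b$ moves fluctuations of size $t_b$ to flows that can afford them. The vector $\rho^{b,r}$ supplies a safety stock when a fluctuation is about $r$ times its usual size.

**Lemma 3.** *There is a constant $\bar M\ge1$ such that, for $1\le b\le L$ and integers $r\ge1$, there are matrices $M_b$ and vectors $\rho^{b,r}$ with $\|M_b\|\le\bar M$, $\|\rho^{b,r}\|\le C$, and the following properties.*

1. *Row $i$ of $M_b$ is zero if $q_i<t_b$. If $\epsilon_j\le1/t_b$, then $\langle a_j,M_bx\rangle=\langle a_j,x\rangle$ for all $x$.*
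2. *$\langle a_j,\rho^{b,r}\rangle\ge0$ if $\epsilon_j\le1/t_b$, with equality if $\epsilon_j\le e^{-r}/t_b$.*
3. *$\rho^{b,r}_i=0$ if $q_i<t_be^{-r}$, and $\rho_i^{b,r}\ge\bar M$ if $t_be^{-r}\le q_i<t_b(1+r)$.*

For a small constant $\gamma\in(0,\beta]$, set

$$d_b=\gamma/t_b,\qquad h_b=12/d_b,\qquad\eta=d_L/4.$$

We track the arrival noise at each speed $d_b$. Starting from zero, for $0\le b\le L$ let

$$R^b_{k+1}=R^b_k+A_k+\eta\mathbf 1-\lambda-u^b_k,\qquad u_k^b=\operatorname{clip}_{d_b}(R^b_k).$$

For $b\ge1$, the fluctuation at scale $t_b$ is $X^b_k=R^b_k-R_k^{b-1}$. Its safety stock consists of layers $r=1,2,\dots$, which start at zero, fill on demand and drain slowly:

$$Z^{b,r}_{k+1}=\max\big\{Z_k^{b,r}-d_be^{-r},\ g_{b,r}(\|X^b_{k+1}\|)\big\},\qquad g_{b,r}(x)=\min\{[x-rh_b]^+,h_b\}.$$

Only finitely many layers are nonzero at any time. The planned backlog, which may be negative, and the rate that realizes it are

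$$V_k=R^0_k+\sum_{b=1}^L\Big(M_bX^b_k+\sum_{r\ge1}Z_k^{b,r}\rho^{b,r}\Big),\qquad\mu_k=A_k+\eta\mathbf 1-\Delta V_k.\tag{2}$$

To allow for estimation errors, call the arrivals *$\eta$-close* if they are i.i.d. in $\{0,1\}^n$ and $\|\mathbf E[A_k]-\lambda\|\le\eta$.

**Lemma 4.** *There are constants $\gamma$ and $C_1$ such that, for all $k$ and $i$:*

1. *$2\mu_k-\lambda\in\Lambda$;*
2. *$V_{k,i}\ge-\|R^0_k\|-C_1q_i$;*
3. *$\|V_{k,i}\|_{L^2}\le Cq_i$ if the arrivals are $\eta$-close.*

### C. Selecting the schedules

The term $R^0_k$ moves too fast to be covered by small changes of the rate. We cover it by borrowing tokens.

For each flow $i$, choose a *fallback* schedule $\sigma^i$ that serves none of the flows $1,\dots,i$ and saturates all bottlenecks with $\epsilon_j<e^{-q_i}$. It exists, since otherwise (B) would give $q_i>q_i$. Open one *ordinary* account for each schedule in $\mathcal S$, and a separate account for each of the $n$ fallbacks. There are $N=|\mathcal S|+n$ accounts, and $s^\ell$ denotes the schedule of account $\ell$.

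**Lemma 5.** *We can write $\mu_k=\sum_\ell\theta_{\ell,k}s^\ell$ as a convex combination such that, for all $k$:*

1. *fallback $i$ has weight $\theta_i=\beta\epsilon_0e^{-q_i}/(4n)$;*
2. *each flow $i$ is served by an ordinary account $\ell(i)$, independent of $k$, of weight at least $c_1=\beta/(4|\mathcal S|)$.*

Put $K_1=4/(c_1d_0)$ and $K_2=C_1+(nN+1)K_1+N+1$.

> **Algorithm 1: Token scheduling**
>
> **Input:** $\lambda$ and $q\in\mathcal R(\lambda)$. **Set:** all balances $T_{\ell,1}=0$.
>
> In each slot $k$:
>
> 1. Compute $G_k=\max_\ell T_{\ell,k}$ and $U_k=K_2q+V_k+\sum_\ell T_{\ell,k}s^\ell$.
> 2. If $U_k\succeq\mathbf 1$, select an account with balance $G_k$. Otherwise, declare an *emergency* and select fallback $i$, where $i$ is the largest index with $U_{k,i}<1$ or $K_1q_i\le G_k$.
> 3. Let $S_k$ be the schedule of the selected account.
> 4. Compute $\mu_k$ by (2). Add $\theta_{\ell,k}$ tokens to every account $\ell$, and remove one token from the selected account.

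**Lemma 6.** *For any initial backlog $Q_1$, Algorithm 1 ensures*

$$Q_k\preceq U_k+[Q_1-\eta(k-1)\mathbf 1]^+.$$

*If the arrivals are $\eta$-close, then $\|U_{k,i}\|_{L^2}\le Cq_i$ for all $k$ and $i$.*

Lemmas 2 and 6 give the characterization.

**Theorem 1.** *Fix the network, $\beta$ and $\epsilon_0\in(0,\epsilon_*]$. There is a constant $C$ such that the following hold whenever Assumption 1 does.*

1. *Every stabilizing policy has $C(\bar Q+\mathbf 1)\in\mathcal R(\lambda)$.*
2. *For every $q\in\mathcal R(\lambda)$, Algorithm 1 has $\mathbf E[Q_k]\preceq Cq$ for all $k$.*

### D. Learning the rates

> **Algorithm 2: Token scheduling with rate learning**
>
> **Input:** a target $q\in[1,\infty]^n$. Idle in slot 1.
>
> For the epoch of slots $2^p,\dots,2^{p+1}-1$, where $p\ge1$:
>
> 1. Let $\hat\lambda$ be the average of all past arrivals. If it is not in the interior of $\Lambda$, use arbitrary schedules in this epoch and skip the remaining steps.
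> 2. Let $\hat\beta$ be the largest power of two with $\hat\lambda\in[2\hat\beta,1-2\hat\beta]^n$. Use the constants for $\hat\beta$, with $\epsilon_0=\epsilon_*$.
> 3. Find the least positive integer $\hat\alpha$ such that $\hat q=\min\{\hat\alpha q,\mathbf 1/\hat\epsilon_{\min}\}$ lies in $\mathcal R(\hat\lambda)$. It exists by Lemma 1.
> 4. Restart Algorithm 1, including the variables in (2), with input $(\hat\lambda,\hat q)$.

**Theorem 2.** *Under Assumption 1, Algorithm 2 has $\bar Q\preceq C\mathbf 1/\epsilon_{\min}$. Moreover, if some stabilizing policy, possibly one that knows $\lambda$, has mean backlogs at most $\alpha q$ with $\alpha\ge1$, then Algorithm 2 has $\bar Q\preceq C\alpha q$. Here $C$ depends only on the network and $\beta$.*

Algorithm 2 does not know $\beta$, and every interior point of $\Lambda$ lies in $[\beta,1-\beta]^n$ for some $\beta>0$. The algorithm is therefore throughput optimal for independent Bernoulli arrivals.

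### E. Scaling a fixed traffic pattern

Let $\nu\in(0,1)^n$ lie on the boundary of $\Lambda$, and let $J=\{j:\langle a_j,\nu\rangle=1\}$. Form the matrix with rows $a_j$, $j\in J$. A set $B$ of flows is a *basis* if its columns are a basis of the column space. For a basis $B$ and a schedule $\sigma$ saturating $J$, define

$$q_i(B,\sigma)=\begin{cases}1/\epsilon&\text{if }i\in B,\\ \log(1/\epsilon)&\text{if }i\notin B\text{ and }\sigma_i=1,\\ 1&\text{otherwise.}\end{cases}$$

**Corollary 1.** *Let the arrivals be independent Bernoulli with rates $(1-\epsilon)\nu$, where $\epsilon$ is small, and allow constants to depend on $\nu$. Every stabilizing policy has $\bar Q+\mathbf 1\succeq c\,q(B,\sigma)$ for some pair $(B,\sigma)$. For every pair, some policy has $\bar Q\preceq Cq(B,\sigma)$.*

*Hence, for a nonempty set $P$ of flows, the infimum of $1+\max_{i\in P}\bar Q_i$ over stabilizing policies is:*

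- *$\Theta(1/\epsilon)$ if $P$ meets every basis;*
- *$\Theta(\log(1/\epsilon))$ if $P$ misses some basis, but every schedule saturating $J$ serves a flow in $P$;*
- *$\Theta(1)$ otherwise.*

By Theorem 2, Algorithm 2 attains these orders when it is given only $P$.

The results have some limitations.

- The constants are not optimized and may grow quickly with the network size. We make no claim about running time.
- Unlike SYL, Algorithm 1 reacts to short-term fluctuations of the arrivals, although it never reads the actual queues.
- Theorem 2 concerns long-run averages, and its transient depends on $\lambda$.
- Time-varying connectivity and multi-hop traffic are not covered.

## VI. Cross-Bar Examples

### A. Equally loaded ports

Let $\nu$ be doubly stochastic with entries below 1, and suppose that the bipartite graph of its positive entries is connected. The matrix with rows $a_j$ is the incidence matrix of this graph. Its bases are the spanning trees, and the saturating schedules are the perfect matchings.

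To classify a set $P$, delete its edges from the graph. The optimal order is $1/\epsilon$ if the remaining graph is disconnected. It is $\log(1/\epsilon)$ if that graph is connected but has no perfect matching, and it is bounded otherwise.

In a $d\times d$ switch with all rates positive, the largest number of flows that can have bounded backlog together is therefore exactly $(d-1)^2$. The complement of a Hamiltonian path attains it.

For the matrix (1), the perfect matchings are {1-1, 2-3, 3-2}, {1-2, 2-3, 3-1} and {1-2, 2-1, 3-3}. Deleting 1-2 and 2-1 leaves a tree containing the first matching. Deleting 1-2 and 2-3 leaves a tree containing none. Deleting 1-2 and 1-1 isolates input 1. This gives the table in Sec. I.

### B. Unequally loaded ports

Consider a $2\times2$ switch with $\lambda_{12}=\lambda_{21}=\frac12$, $\lambda_{11}=\frac12-\epsilon^2$ and $\lambda_{22}=\frac12-\epsilon$, for small $\epsilon$. Take $q_{12}=q_{21}=\epsilon^{-2}$, so that every inequality involving these two flows holds. No other instance of (B) applies, and the only remaining vectors $w$ are multiples of $e_{22}-e_{11}$.

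The strongest remaining inequality comes from input 2 minus output 1. It has $\delta=\epsilon$ and $\delta^-=\epsilon^2$, and reads

$$\max\{q_{11},q_{22}\}\ge\frac1\epsilon\Big(1+\log^+\frac1{\epsilon q_{22}}\Big).$$

Keeping flow 1-1 bounded thus costs flow 2-2 a backlog of order $1/\epsilon$. Keeping flow 2-2 bounded costs flow 1-1 a backlog of order $\epsilon^{-1}\log(1/\epsilon)$. In particular, the logarithm in (A) cannot be dropped.

## VII. Conclusions

Under Assumption 1, two obstructions determine the achievable mean backlogs up to constants. Fluctuations that the bottlenecks cannot absorb must be stored, and flows that keep the bottlenecks busy must be stocked. A learned rate combined with tokens attains everything these obstructions allow. A natural next question is whether the constant factor for cross-bars can be made polynomial in the number of ports.

## Appendix

### A. Proof of Proposition 1

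Let $\kappa=d/2$ and $W_k=\cosh(\kappa R_k)$. Hoeffding's lemma gives $\mathbf E[e^{\pm\kappa\xi_k}]\le e^{3d^2/8}$. For real $x$, we have $|x-\operatorname{clip}_{d'}(x)|\le[|x|-d]^+$ and

$$\cosh(\kappa[|x|-d]^+)\le e^{-\kappa d}\cosh(\kappa x)+\sinh(\kappa d).$$

Hence, conditionally on the past $\mathcal F_k$,

$$\mathbf E[W_{k+1}\mid\mathcal F_k]\le e^{-d^2/8}W_k+e^{3/8}\sinh(d^2/2)\le(1-d^2/9)W_k+d^2.$$

By induction, $\mathbf E[W_k]\le9$. Moreover, $W_\tau+d^2(k+H-\tau)$ is a nonnegative supermartingale for $k\le\tau\le k+H$. Its maximal inequality bounds the probability in question by $(9+Hd^2)/\cosh(\kappa x)$. ∎

### B. Proof of Lemma 1

The left sides of (A) and (B) are nondecreasing in $q$, and the right sides are nonincreasing. So the set is upward closed.

Next, each inequality holds once its left side is at least $1/\epsilon_{\min}$. This is clear for (B). In (A), if $\delta^->0$, the right side is at most $\delta^{-1}(1+\log(\delta/\delta^-))\le1/\delta^-$. If $\delta^-=0$, then $q^+=q^*\ge1/\delta$, and the right side is $1/\delta$. In particular, $\mathbf 1/\epsilon_{\min}\in\mathcal R(\lambda)$.

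Finally, capping $q$ at $1/\epsilon_{\min}$ either leaves an inequality unchanged or makes its left side equal to $1/\epsilon_{\min}$. ∎

### C. Proof of Lemma 2

We prove the statement for $\hat\lambda$, so the bottlenecks, $\delta$ and $\delta^-$ refer to the slacks $\hat\epsilon_j$. The constants in this proof do not depend on $\epsilon_0$. Put $q=\bar Q+\mathbf 1$.

Let $D_k=\min\{S_k,Q_k+A_k\}\in\mathcal S$ be the departures, and let $I_{j,k}=1-\langle a_j,D_k\rangle\ge0$. Then

$$\langle a_j,\Delta Q_k\rangle=\langle a_j,A_k-\lambda\rangle-\epsilon_j+I_{j,k}.\tag{3}$$

Since queues start empty and change by at most one per slot, $\sum_{\tau\le k}\mathbf E[Q_{\tau,i}]\ge\mathbf E[Q_{k,i}]^2/2$. Stability therefore implies $\mathbf E[Q_k]=o(k)$. By (3), the time average of $\mathbf E[I_{j,k}]$ converges to $\epsilon_j\le2\hat\epsilon_j$.

*Condition (A).* Fix one representative $y$ for each sign pattern of $(y,w)$ with $w\ne0$. There are finitely many, so constants can be chosen uniformly over them. Let $Y_k=\langle w,Q_k\rangle$. By (3), $\Delta Y_k\ge\zeta_k-F_k$, where

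$$\zeta_k=\langle w,A_k-\lambda\rangle-\sum_jy_j\epsilon_j,\qquad F_k=\sum_{y_j<0}|y_j|I_{j,k}.$$

The variable $\zeta_k$ is independent of $Y_k$. It satisfies $|\zeta_k|\le C_0$, $\mathbf E[\zeta_k]\ge-C_0\delta$ and $\mathbf E[\zeta_k^2]\ge c$ for constants $C_0$ and $c$. The limiting time average of $\mathbf E[F_k]$ is at most $C\delta^-$.

Let $\kappa=K\delta$ for a constant $K\ge1$ chosen below, and set $\epsilon_*=1/K$, so that $\kappa\le1$. Take $f$ with

$$f'(x)=\int_{-\infty}^xe^{-\kappa|z|}\,dz.$$

Then $0\le f'\le2/\kappa$, $f'(x)\le f''(x)/\kappa+2[x]^+$, and $f''(x+z)\ge e^{-|z|}f''(x)$. In particular, $f(Y_{k+1})\ge f(Y_k+\zeta_k)-2F_k/\kappa$. Taylor's formula gives a constant $c_0>0$, independent of $K$, such that

$$\begin{aligned}\mathbf E[\Delta f(Y_k)]&\ge c_0\mathbf E[f''(Y_k)]-C_0\delta\,\mathbf E[f'(Y_k)]-\tfrac2\kappa\mathbf E[F_k]\\&\ge\tfrac{c_0}2\mathbf E[e^{-\kappa|Y_k|}]-2C_0\delta\,\mathbf E\big[[Y_k]^+\big]-\tfrac2\kappa\mathbf E[F_k],\end{aligned}$$

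provided $K\ge2C_0/c_0$.

Average over time. The left side tends to zero, because $f$ is Lipschitz and $\mathbf E|Y_k|=o(k)$. The upper limits of the averages of $\mathbf E|Y_k|$ and $\mathbf E[[Y_k]^+]$ are at most $Cq^*$ and $Cq^+$. Jensen's inequality now gives

$$e^{-C_2K\delta q^*}\le C_2\,\delta q^++\frac{C_2}K\,\frac{\delta^-}\delta,\tag{4}$$

with $C_2$ independent of $K$. Fix $K=\max\{1,2C_0/c_0,4C_2\}$.

The right side of (4) is at most $C_2\delta q^*+1/4$, which forces $\delta q^*\ge c$. Taking logarithms in (4) also gives

$$\log\frac1{\max\{\delta^-/\delta,\delta q^+\}}\le C_2K\delta q^*+\log(2C_2).$$

Together, these two bounds show that the right side of (A) is at most $Cq^*$. Scaling $q$ up does not increase that right side, so a constant multiple of $q$ satisfies (A).

*Condition (B).* Let $H=\lceil2n\max_{i\in P}q_i\rceil$. By Markov's inequality, the time average of $\operatorname{Prob}(\sum_{i\in P}Q_{k,i}<H)$ has lower limit at least $1/2$. Independently of $Q_k$, with probability at least $\beta^{nH}$ there are no arrivals in slots $k,\dots,k+H-1$.

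If both events occur, one of these slots has no departure from $P$. Its departure vector does not saturate $J$. Since $\mathcal S$ is finite, $\sum_{j\in J}I_{j,\tau}\ge c$ in that slot. Averaging over $k$ yields

$$H\sum_{j\in J}2\hat\epsilon_j\ge c\,\beta^{nH}/2.$$

Thus $\min_{j\in J}\log(1/\hat\epsilon_j)\le CH$, and a constant multiple of $q$ satisfies (B). ∎

### D. Proof of Lemma 3

For $t=t_b$ and $r\ge0$, define the cones

$$\begin{aligned}\mathcal K&=\{z:\langle a_j,z\rangle\le0\text{ if }\epsilon_j\le1/t,\ \ \langle a_j,z\rangle=0\text{ if }\epsilon_j\le e^{-r}/t\},\\ \mathcal V&=\{v:v_i\ge0\text{ if }q_i<t(1+r),\ \ v_i=0\text{ if }q_i<te^{-r}\}.\end{aligned}$$

We claim that $\mathcal K+\mathcal V=\mathbf R^n$. Otherwise, some $w\ne0$ has a nonpositive inner product with every vector of both cones. By Farkas' lemma applied to $\mathcal K$, we have $w=\sum_jy_ja_j$ with $\delta\le1/t\le\epsilon_0$ and $\delta^-\le e^{-r}/t$. The cone $\mathcal V$ gives $q^*<t(1+r)$ and $q^+<te^{-r}$.

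Put $x=1/(\delta t)\ge1$. Then $\max\{\delta^-/\delta,\delta q^+\}\le xe^{-r}$, so (A) implies

$$q^*\ge tx\big(1+[r-\log x]^+\big)\ge t(x+r-\log x)\ge t(1+r).$$

This contradiction proves the claim.

For $r=0$, both cones are subspaces. Hence there is a linear map $M_b$ with $M_bx\in\mathcal V$ and $x-M_bx\in\mathcal K$ for all $x$, which is property 1. Only finitely many pairs of cones can occur in a given network. Fixing one map for each pair gives the bound $\bar M$.

For $r\ge1$, let $\chi$ be the indicator vector of $\{i:q_i\ge te^{-r}\}$. Write $-\bar M\chi=z+v$ with $z\in\mathcal K$ and $v\in\mathcal V$. Then $\rho^{b,r}=-z=\bar M\chi+v$ has properties 2 and 3. Since $\mathcal V$ determines $\chi$, finitely many choices again suffice. ∎

### E. Proof of Lemma 4

*Part 1.* We have $\Delta X^b_k=u^{b-1}_k-u^b_k$, so $\|\Delta X^b_k\|\le2d_{b-1}$. From (2),

$$\mu_k-\lambda=u^L_k+\sum_{b=1}^L\Big((I-M_b)\Delta X^b_k-\sum_r\Delta Z^{b,r}_k\rho^{b,r}\Big).\tag{5}$$

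The functions $g_{b,r}$ are nondecreasing, and their sum over $r\ge1$ is $[x-h_b]^+$. Also, $Z^{b,r}_k\ge g_{b,r}(\|X^b_k\|)$. Hence

$$\sum_r[\Delta Z_k^{b,r}]^+\le2d_{b-1},\qquad-\Delta Z_k^{b,r}\le d_be^{-r},\qquad\sum_rZ_k^{b,r}\ge\|X^b_k\|-h_b.\tag{6}$$

The $b$-th summand in (5) thus has norm at most $Cd_{b-1}$, and $\|\mu_k-\lambda\|\le C\gamma$. Throughout this part, $C$ does not depend on $\gamma$.

Fix a constraint $j$. Since $\epsilon_j\ge1/t_L$, we have $\langle a_j,u^L_k\rangle\le C\gamma\epsilon_j$. For each $b\ge1$, there are two cases.

- If $\epsilon_j>1/t_b$, then $\epsilon_j\ge1/t_{b-1}$. The inner product of $a_j$ with the $b$-th summand is at most $Cd_{b-1}\le C\gamma\epsilon_j$.
- If $\epsilon_j\le1/t_b$, the term with $I-M_b$ contributes zero. By Lemma 3 and (6), layer $r$ contributes at most $C\gamma e^{-r}/t_b$, and it contributes zero unless $e^{-r}/t_b<\epsilon_j$. The geometric sum is at most $C\gamma\epsilon_j$.

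Since $L\le m$, we get $\langle a_j,\mu_k-\lambda\rangle\le C\gamma\epsilon_j$. Choose $\gamma$ so that $C\gamma\le\beta/2$. Then $\lambda+2(\mu_k-\lambda)$ is nonnegative and satisfies every constraint.

*Part 2.* Consider coordinate $i$ of the $b$-th summand of $V_k$. If $q_i<t_b$, it is nonnegative by Lemma 3.

Suppose $q_i\ge t_b$. At most $q_i/t_b$ layers have $t_b(1+r)\le q_i$. Each holds at most $h_b$, so together they hold at most $12q_i/\gamma$ and contribute at least $-Cq_i$. All other layers have $\rho^{b,r}_i\ge\bar M$, and by (6) they hold at least $\|X^b_k\|-24q_i/\gamma$. Since $(M_bX_k^b)_i\ge-\bar M\|X_k^b\|$, the summand is at least $-Cq_i$. Summing over $b$ proves part 2.

*Part 3.* Each coordinate of $A_k+\eta\mathbf 1-\lambda$ lies in $[-1,1]$, and its mean has absolute value at most $2\eta=d_L/2$. Proposition 1 therefore applies with $d=d_b$ to $R^b$ and, for $b\ge1$, to $R^{b-1}$.

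Taking $H=0$ gives $\|R^0_k\|_{L^2}\le C$ and $\|X^b_k\|_{L^2}\le Ct_b$. The term $M_bX^b_k$ affects flow $i$ only if $t_b\le q_i$.

If $Z^{b,r}_k>0$, then $\|X^b_\tau\|>rh_b$ for some $\tau\le k$ with $k-\tau<12e^r/d_b^2$. Some coordinate of $R^b_\tau$ or $R^{b-1}_\tau$ then exceeds $6r/d_b$ in absolute value. By Proposition 1,

$$\operatorname{Prob}(Z_k^{b,r}>0)\le4n(9+12e^r)e^{-3r}.$$

Since $0\le Z_k^{b,r}\le h_b$, it follows that $\|Z_k^{b,r}\|_{L^2}\le Ct_be^{-r}$. This layer affects flow $i$ only if $t_be^{-r}\le q_i$. Minkowski's inequality and a geometric sum complete the proof. ∎

### F. Proof of Lemma 5

Let $\omega_i=\beta\epsilon_0e^{-q_i}$. Every constraint $j$ is either saturated by $\sigma^i$ or has $\epsilon_j\ge\omega_i$. In both cases, $\langle a_j,\lambda-\omega_i\sigma^i\rangle\le1-\omega_i$. Also, $\lambda\succeq\omega_i\sigma^i$. Hence $\lambda^i=(\lambda-\omega_i\sigma^i)/(1-\omega_i)$ lies in $\Lambda$. Now write

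$$\mu_k=\frac12(2\mu_k-\lambda)+\frac14\lambda+\frac1{4n}\sum_{i=1}^n\big(\omega_i\sigma^i+(1-\omega_i)\lambda^i\big).$$

Assign the terms in $\sigma^i$ to the fallbacks. Decompose $2\mu_k-\lambda$, $\lambda$ and the $\lambda^i$ over the ordinary accounts, using the same decomposition of $\lambda$ in every slot. Since $\lambda_i\ge\beta$, that decomposition gives weight at least $\beta/|\mathcal S|$ to some schedule serving flow $i$. ∎

### G. Proof of Lemma 6

*Comparison with the queues.* By (2) and the token update,

$$\Delta U_k=A_k+\eta\mathbf 1-S_k.$$

A flow with $U_{k,i}<1$ is never served, because the selected fallback has index at least $i$. Thus $U_k\succeq0$ for all $k$. The bound on $Q_k$ follows by induction from the queue recursion.

*Deterministic bounds on the balances.* The balances sum to zero, so $G_k\ge0$ and every balance is at least $-NG_k$. Also, $G_{k+1}\le G_k+1$. A balance decreases only when its account is selected. We use three facts.

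1. Ordinary balances are at least $-1$, since an ordinary account is selected only at balance $G_k\ge0$.
2. If $i'<i$, the balance of fallback $i'$ is at least $-1-NK_1q_i$. Indeed, it is selected either at balance $G_k$, or in an emergency with $G_k<K_1q_i$.
3. We have $T_{\ell(i),k}\ge c_1G_k-1$. This holds at $k=1$. If $\ell(i)$ is not selected, its balance grows by at least $c_1$. If it is selected, its new balance is at least $G_k+c_1-1\ge c_1G_{k+1}-1$.

Fallbacks with index at least $i$ do not serve flow $i$. The three facts therefore give

$$\sum_\ell T_{\ell,k}s^\ell_i\ge c_1G_k-N-nNK_1q_i.$$

By part 2 of Lemma 4, the choice of $K_2$, and $q_i\ge1$,

$$U_{k,i}\ge1+K_1q_i+c_1G_k-\|R^0_k\|.\tag{7}$$

*Debts of the fallbacks.* Suppose fallback $i$ is selected in an emergency in slot $\tau$. Some coordinate of $U_\tau$ is below 1, so (7) gives $\|R^0_\tau\|\ge c_1G_\tau$. Moreover, either $U_{\tau,i}<1$ or $G_\tau\ge K_1q_i$. In both cases, $\|R^0_\tau\|\ge c_1K_1q_i$.

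The debt of this account, meaning minus its balance, is therefore at most $1+NG_\tau\le1+Y_\tau$ after the slot, where

$$Y_\tau=\begin{cases}(N/c_1)\|R^0_\tau\|&\text{if }\|R^0_\tau\|\ge c_1K_1q_i,\\0&\text{otherwise.}\end{cases}$$

After a selection outside an emergency, the debt is at most 1. Between selections, it falls by $\theta_i$ per slot. Considering the last selection before slot $k$, if there is one, shows that the debt at time $k$ is at most $1+E_k$, where

$$E_k=\max_{\tau<k}\,[Y_\tau-\theta_i(k-1-\tau)]^+.$$

Apply Proposition 1 with $d=d_0$ and $H=0$. By the choice of $K_1$, for $x\ge0$,

$$\operatorname{Prob}(Y_\tau>x)\le18n\exp\Big(-\frac{d_0}2\max\Big\{c_1K_1q_i,\frac{c_1x}N\Big\}\Big)\le18n\,e^{-q_i-cx}.$$

Bounding the maximum of the squares by their sum gives

$$\mathbf E[E_k^2]\le\sum_{v=0}^\infty\int_0^\infty36n\,x\,e^{-q_i-c(x+\theta_iv)}\,dx\le\frac{Ce^{-q_i}}{\theta_i}.$$

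By Lemma 5, the right side is a constant. Thus the negative parts of all balances have $L^2$ norm at most $C$. The balances sum to zero, so the same holds for their positive parts. Part 3 of Lemma 4 now gives $\|U_{k,i}\|_{L^2}\le Cq_i$. ∎

### H. Proof of Theorem 2

Call an epoch *good* if $\|\hat\lambda-\lambda\|\le r_0$, where $r_0\in(0,\beta/8]$ may depend on $\lambda$. For small $r_0$, in a good epoch $\hat\lambda$ is interior and

$$\hat\epsilon_j\ge\epsilon_j/2\ \text{ for all }j,\qquad\hat\beta\ge\beta/8,\qquad\lambda\in[\hat\beta,1-\hat\beta]^n.$$

So $\hat\beta$ ranges over a finite set determined by $\beta$, and all constants are uniform over good epochs. The parameter $\hat\eta$ of a good epoch is at least some $\eta_0>0$, which depends on $\lambda$ but not on $r_0$. Take $r_0\le\eta_0$. Conditionally on the past, the arrivals of a good epoch are then $\hat\eta$-close to $\hat\lambda$.

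In a good epoch, $\hat q\preceq2\cdot\mathbf 1/\epsilon_{\min}$. If a stabilizing policy attains $\alpha q$, then Lemmas 1 and 2 also give $\hat\alpha\le C\alpha$, and so $\hat q\preceq C\alpha q$. It therefore suffices to prove $\bar Q\preceq Cq'$ for any finite deterministic vector $q'$ that bounds $\hat q$ in all good epochs.

By Hoeffding's inequality, epoch $p$ fails to be good with probability at most $\pi_p=2n\exp(-2r_0^2(2^p-1))$. We always have $\|Q_k\|\le k$. Let $x_p=\|Q_{2^p}\|_{L^2}$. Lemma 6 gives

$$x_{p+1}\le x_p+C\|q'\|+2^{p+1}\sqrt{\pi_p},$$

so $x_p=O(p)$. Here and below, $O(\cdot)$ may depend on $\lambda$ and $q'$. For a slot $k$ in epoch $p$, Lemma 6 also gives

$$\mathbf E[Q_{k,i}]\le Cq'_i+\mathbf E\big[[Q_{2^p,i}-\eta_0(k-2^p)]^+\big]+2^{p+1}\pi_p.$$

Over the epoch, the last two terms sum to at most $x_p+x_p^2/\eta_0+2^{2p+1}\pi_p=O(p^2)$. Their total over the first $k$ slots is $O(\log^3k)$, which vanishes in the time average. ∎

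### I. Proof of Corollary 1

Choose $\beta$ valid for all $\epsilon\le1/2$. Choose $\epsilon_0\le\min\{\epsilon_*,1/e\}$ smaller than $1-\langle a_j,\nu\rangle$ for every $j\notin J$. For $\epsilon\le\epsilon_0$, the bottlenecks are exactly $J$, and all have slack $\epsilon=\epsilon_{\min}$. By Theorem 1, it suffices to show that every $q(B,\sigma)$ lies in $\mathcal R(\lambda)$, and that every element of $\mathcal R(\lambda)$ dominates one of them.

A set of flows contains a basis exactly when no nonzero $w\in\operatorname{span}\{a_j:j\in J\}$ vanishes on it. So $q(B,\sigma)$ has $q^*=1/\epsilon$ in every instance of (A), which then holds as in the proof of Lemma 1. In every instance of (B), the schedule $\sigma$ serves a flow in $P$, so (B) holds too.

Conversely, let $q\in\mathcal R(\lambda)$. By (A), no such $w$ vanishes on $\{i:q_i\ge1/\epsilon\}$, so this set contains a basis $B$. Let $P=\{i:q_i<\log(1/\epsilon)\}$. If $P$ is nonempty, (B) shows that some schedule $\sigma$ saturates $J$ and serves no flow in $P$. If $P$ is empty, take any schedule $\sigma$ with positive weight in a decomposition of $\nu$; it saturates $J$. In both cases, $q\succeq q(B,\sigma)$.

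The trichotomy follows because $B$ and $\sigma$ can be chosen independently. ∎
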